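\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Bb}{\mathcal{B}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\sd}{\mathsf{d}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp stability of the multi-marginal Schr\"odinger map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
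\maketitle

\begin{abstract}
Carlier, Chizat and Laborde showed that, on compact domains, the potentials of entropic optimal transport are Lipschitz functions of the marginals, from $W_2$ to $\Cc^k$, with a constant exponential in the inverse regularization $1/\eps$. We prove a pointwise estimate, for any number of marginals and for smooth Lipschitz costs on possibly unbounded domains, whose constant is governed by the mass that one marginal puts near the point. On compact domains it gives the constant $\eps^{-k}e^{\Delta/(2\eps)}$ in general, where $\Delta$ is the cross-oscillation of the cost, and $\eps^{-k-d/2}$ for the potential of a marginal with density bounded below. Both orders are attained. For costs of quadratic growth and marginals with bounded moments of order $q$, we prove local H\"older continuity from $W_p$ to $\Cc^k$ with exponent $\min\{1,\frac{pq}{2(p+q)}\}$. This exponent is optimal for three marginals and the barycentric cost. In particular, no moment bound of finite order can replace compactness in the multi-marginal $W_2$-Lipschitz estimate.
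\end{abstract}

\noindent\textbf{\textit{Keywords---}} Entropic optimal transport, Schr\"odinger map, multi-marginal problems.\\
\textbf{\textit{MSC Classification---}} 49Q22, 49K40.

\section{Introduction}

We study how much the dual solutions of Entropic Optimal Transport (EOT) can change when the marginals move in Wasserstein distance. Our estimates allow any number of marginals and unbounded domains. We begin with two marginals on convex bodies $\Xx_1,\Xx_2\subset\RR^d$, where the comparison with earlier work is simplest. For a cost $c$, a parameter $\eps\in(0,1]$ and probability measures $\bmu=(\mu_1,\mu_2)$, the problem is
\[
E(\bmu):=\min_{\pi\in\Pi(\bmu)}\int c\d\pi+\eps H(\pi|\mu_1\otimes\mu_2),
\]
with $\Pi(\bmu)$ the set of couplings and $H$ the relative entropy.

\subsection{The Schr\"odinger map}

The minimizer has density $e^{(\phi_1(x_1)+\phi_2(x_2)-c(x_1,x_2))/\eps}$, where
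\[
\phi_1(x_1)=-\eps\log\int e^{(\phi_2-c(x_1,\cdot))/\eps}\d\mu_2,\qquad
\phi_2(x_2)=-\eps\log\int e^{(\phi_1-c(\cdot,x_2))/\eps}\d\mu_1 .
\]
Imposed at every point, these equations determine $S(\bmu)=(\phi_1^\bmu,\phi_2^\bmu)$ up to adding $(\kappa,-\kappa)$. Write $\tilde\Cc^k$ for the corresponding quotient of $\Cc^k(\Xx_1)\times\Cc^k(\Xx_2)$. Carlier, Chizat and Laborde \cite[Thms.~1.1 and 2.3]{CCL} proved that, if $c\in\Cc^{k+1}$ with $k\ge1$, the \emph{Schr\"odinger map} $S$ satisfies
\begin{equation}\label{eq:CCL}
\|S(\bmu)-S(\bnu)\|_{\tilde\Cc^k}\le C_\eps\,\bW_2(\bmu,\bnu),
\end{equation}
where $\bW_2$ is the product Wasserstein distance, and likewise for $N$ marginals. Their constant is exponential in the oscillation of $c/\eps$, at an unspecified rate, and their proof needs compact domains. We find the true size of $C_\eps$ and what remains of \eqref{eq:CCL} without compactness.

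\subsection{Main result for two marginals}

Define the cross-oscillation of the cost by
\[
\Delta:=\max_{x,z\in\Xx_1,\ y,y'\in\Xx_2}\big[c(z,y)-c(x,y)-c(z,y')+c(x,y')\big].
\]
The following statement is contained in Cor.~\ref{cor:compact} and Prop.~\ref{prop:sharp}.

\begin{theorem}\label{thm:two}
Let $c\in\Cc^{k+1}(\Xx_1\times\Xx_2)$, $k\ge1$. There is $C$, depending only on $k$, the domains and $\|c\|_{\Cc^{k+1}}$, such that for all $\eps\in(0,1]$ and all $\bmu,\bnu$,
\[
\|S(\bmu)-S(\bnu)\|_{\tilde\Cc^k}\le C\eps^{-k}e^{\Delta/(2\eps)}\,\bW_2(\bmu,\bnu).
\]
If $\mu_1\ge a\,\mathrm{Leb}$ on $\Xx_1$, then, with no assumption on $\mu_2,\nu_1,\nu_2$,
\[
\sup_{\Xx_1}|\nabla^m\phi_1^\bmu-\nabla^m\phi_1^\bnu|\le Ca^{-1/2}\eps^{-m-d/2}\,\bW_2(\bmu,\bnu),\qquad 1\le m\le k.
\]
The rate $\Delta/2$ is optimal for every cost with $\Delta>0$. For the quadratic cost on a ball, both bounds are attained up to factors independent of $\eps$.
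\end{theorem}

Both bounds come from one pointwise inequality (Thm.~\ref{thm:main}), which also holds on unbounded domains when $c$ is Lipschitz.

Costs of quadratic growth behave differently. Under a bound on the moments of order $q$, we show that $S$ is locally H\"older continuous in $W_p$ with exponent
\begin{equation}\label{eq:alpha}
\alpha(p,q):=\min\Big\{1,\frac{pq}{2(p+q)}\Big\},\qquad p,q\in[2,\infty),
\end{equation}
and that this exponent is optimal with three marginals (Thms.~\ref{thm:holder} and~\ref{thm:counter}). The general multi-marginal Lipschitz estimate therefore holds \emph{if and only if} $\frac1p+\frac1q\le\frac12$, which excludes $p=2$.

\subsection{Discussion of prior work}

Before \cite{CCL}, uniform bounds on the variation of the potentials were obtained in \cite{CL} for perturbations of the densities, and in \cite{DDD} for $W_1$ perturbations of two marginals. Their constants are also exponential.

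Polynomial constants are known for two marginals in integrated norms. For the quadratic cost on a ball of radius $R$, Divol, Niles-Weed and Pooladian \cite{DNP} show that $\mu_2\mapsto\nabla\phi_1$ is $(1+2R^2/\eps)$-Lipschitz from $W_2$ to $L^2(\mu_1)$. Under semiconcavity of the potentials, \cite{CCGT} controls the plans in relative entropy, and \cite{GT} controls gradients in $L^2$ and Hessians in $L^1$. Kato and Wang \cite{KW} compare a perturbed entropic map with a bi-Lipschitz Brenier map in $L^2$, and they point to the exponential constant in \eqref{eq:CCL} as an obstacle to statistical applications. Belomestny \cite{Bel} obtains polynomial sup-norm bounds for empirical potentials under geometric assumptions. Thm.~\ref{thm:main} is deterministic and pointwise, and it covers all derivatives, general costs and any $N$.

For unbounded costs, qualitative stability is proved in \cite{GNB,NW}, and \cite{YKS} studies Schr\"odinger bridges with many marginals. The closest result to Thm.~\ref{thm:holder} is due to Eckstein and Nutz \cite{EN}. They prove H\"older stability of multi-marginal \emph{plans} under a transport inequality, which holds under exponential moments. We know of no earlier quantitative estimate for multi-marginal potentials under polynomial moments, nor of an example in which their Lipschitz continuity fails.

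Several ingredients are borrowed. Differentiation along a displacement is the strategy of \cite{CCL}. Turning a change of marginals into a change of cost is an idea of \cite{EN}, and the projection formula in Lem.~\ref{lem:lin} is the standard linearization with respect to the cost. Conditional laws at nearby points are also compared in \cite{KW}. Exponential growth along chains of triples, which drives our counterexample, is a known obstruction in array scaling \cite{FR}. The main difference from \cite{CCL} is that we never bound the inverse of the linearized system. We use only that an orthogonal projection is a contraction, and we pass to pointwise bounds by Harnack inequalities. The higher differentiability in time also proved in \cite[Thm.~2.3]{CCL} is not addressed here.

Section~\ref{sec:multi} contains the general statements and Section~\ref{sec:proofs} their proofs. Section~\ref{sec:appli} records consequences for $E$ and its gradient flows.

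\section{The multi-marginal case}\label{sec:multi}

\paragraph{Notation and assumptions}
Let $N\ge2$ and $k\ge1$. The sets $\Xx_i\subset\RR^d$ are closed and convex with nonempty interior, $\Xx:=\prod_i\Xx_i$, and $c\in\Cc^{k+1}(\Xx)$. Without loss of generality $0\in\Xx$ and $c(0)=0$. The index $-i$ refers to all factors but the $i$-th, and $\oplus f(x):=\sum_if_i(x_i)$. We write $|\cdot|$ for Euclidean norms and the induced norms of multilinear forms. For a constant $A\ge1$, we consider two assumptions.
\begin{itemize}
\item[(A1)] \emph{Quadratic growth:} $|\nabla c(0)|\le A$, and $|\nabla^mc|\le A$ on $\Xx$ for $2\le m\le k+1$.
\item[(A2)] \emph{Lipschitz cost:} $|\nabla^mc|\le A$ on $\Xx$ for $1\le m\le k+1$.
\end{itemize}
On compact domains (A2) always holds for some $A$. All marginals have finite second moments. We set $\mu:=\otimes_i\mu_i$ and $\bW_p(\bmu,\bnu)^p:=\sum_iW_p(\mu_i,\nu_i)^p$. For a product $K=\prod_iK_i\subset\Xx$ of compact sets, the quotient $\Cc^k$ norm is
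\[
\|\bphi\|_{k,K}:=\inf_{\sum_i\kappa_i=0}\ \sum_{i=1}^N\ \max_{0\le m\le k}\ \sup_{K_i}|\nabla^m(\phi_i-\kappa_i)|.
\]

\subsection{The multi-marginal Schr\"odinger system}

Let $E(\bmu)$ be the infimum of $\int c\d\pi+\eps H(\pi|\mu)$ over $\pi\in\Pi(\bmu)$.

\begin{definition}
A \emph{Schr\"odinger potential} for $\bmu$ is a family of $\mu_i$-integrable functions $\phi_i:\Xx_i\to[-\infty,\infty)$ such that, for all $i$ and all $x\in\Xx_i$,
\begin{equation}\label{eq:system}
\phi_i(x)=-\eps\log\int e^{(\sum_{j\ne i}\phi_j(y_j)-c(x,y))/\eps}\d\mu_{-i}(y).
\end{equation}
It is \emph{normalized} if $\int\phi_i\d\mu_i$ does not depend on $i$. Its class modulo constants of sum zero is denoted by $S(\bmu)=(\phi_i^\bmu)_i$.
\end{definition}

Given such a family, $\pi:=e^{(\oplus\phi-c)/\eps}\mu$ belongs to $\Pi(\bmu)$, and every $\pi'\in\Pi(\bmu)$ satisfies
\[
\int c\d\pi'+\eps H(\pi'|\mu)=\sum_i\int\phi_i\d\mu_i+\eps H(\pi'|\pi).
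\]
Hence $\pi$ is the unique minimizer and $E(\bmu)=\sum_i\int\phi_i\d\mu_i$. In particular $\oplus\phi$ is determined $\mu$-a.e., so $S(\bmu)$ is unique by \eqref{eq:system}.

\subsection{Existence and approximation of the Schr\"odinger map}

Under (A1), a potential can be infinite outside the convex hull of the support of its marginal. For example, if $c(x,y)=-xy$ and $\mu_1=\delta_0$, then $e^{-\phi_1/\eps}$ is a Laplace transform of $\mu_2$. We therefore introduce the \emph{depth} of $x$ in a measure $\rho$, an integrated form of Tukey's half-space depth:
\[
\dep(\rho,x):=\min_{|\theta|=1}\int\big(\theta\cdot(z-x)\big)_+\d\rho(z).
\]
It is $1$-Lipschitz in $x$, and $1$-Lipschitz in $\rho$ for $W_1$. By the separation theorem, it is positive exactly on the interior of the convex hull of the support of $\rho$. Set $O_i:=\Xx_i$ if (A2) holds, and $O_i:=\{\dep(\mu_i,\cdot)>0\}$ otherwise.

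\begin{proposition}\label{prop:exist}
Under (A1), $S(\bmu)$ exists and $\phi_i^\bmu\in\Cc^k(O_i)$. If $\bmu^n$ are finitely supported and $\bW_2(\bmu^n,\bmu)\to0$, then $\|S(\bmu^n)-S(\bmu)\|_{k,K}\to0$ for all compact sets $K_i\subset O_i$. Under (A2), moreover, each $\phi_i^\bmu$ is $A$-Lipschitz and $E(\bmu^n)\to E(\bmu)$.
\end{proposition}

Existence is classical. We include a proof because the approximation statement reduces our estimates to finite sums.

\subsection{Main results: regularity of the Schr\"odinger map}

For $x,z\in\Xx_i$, define
\begin{gather*}
\sd_i(x,z):=\sup_{y,y'\in\Xx_{-i}}\big[c(z,y)-c(x,y)-c(z,y')+c(x,y')\big],\\
Z_i^\eps(\rho,x):=\int e^{-\sd_i(x,z)/\eps}\d\rho(z).
\end{gather*}
Thus $\sd_i(x,z)/\eps$ is the Hilbert projective distance between $e^{-c(x,\cdot)/\eps}$ and $e^{-c(z,\cdot)/\eps}$. Under (A2), $\sd_i$ is a pseudo-metric and $\sd_i(x,z)\le2A|x-z|$.

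\begin{theorem}\label{thm:main}
Assume (A2). There is $C$, depending only on $k$ and $A$, such that for all $\eps\in(0,1]$, all $\bmu,\bnu$, all $i$, all $x\in\Xx_i$ and $1\le m\le k$,
\[
|\nabla^m\phi_i^\bmu(x)-\nabla^m\phi_i^\bnu(x)|\le\frac{C}{\eps^m\sqrt{Z_i^\eps(\mu_i,x)}}\ \bW_2(\bmu,\bnu).
\]
\end{theorem}

Only one of the $2N$ measures enters the constant. The domains, $d$ and $N$ affect $C$ only through $A$.

\begin{corollary}\label{cor:compact}
Let $\Xx$ be compact and $\Delta:=\max_i\max\sd_i$. With $C$ depending only on $k$, $A$, $N$ and the diameters of the domains, the following hold for all $\eps\in(0,1]$ and all $\bmu,\bnu$.
\begin{itemize}
\item[(i)] $\|S(\bmu)-S(\bnu)\|_{k,\Xx}\le C\eps^{-k}e^{\Delta/(2\eps)}\bW_2(\bmu,\bnu)$.
\item[(ii)] If $\mu_i(B(x,\eps))\ge a\eps^s$ for all $x\in\Xx_i$, then
\[
\sup_{\Xx_i}|\nabla^m\phi_i^\bmu-\nabla^m\phi_i^\bnu|\le Ca^{-1/2}\eps^{-m-s/2}\bW_2(\bmu,\bnu),\qquad1\le m\le k.
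\]
If this assumption holds for every $i$, the bound with $m=k$ also holds for $\|S(\bmu)-S(\bnu)\|_{k,\Xx}$.
\end{itemize}
\end{corollary}

Adding a function $\oplus f$ to the cost does not change $S(\bmu)-S(\bnu)$, so in the examples we replace quadratic costs by their bilinear parts.

\begin{proposition}\label{prop:sharp}
Let $N=2$ and let $\Xx$ be compact. The following hold for all small $\eps$, with $b>0$ independent of $\eps$.
\begin{itemize}
\item[(i)] If $\Delta>0$, there are $\bmu\ne\bnu$ with $\|S(\bmu)-S(\bnu)\|_{0,\Xx}\ge b\,\eps\, e^{\Delta/(2\eps)}\bW_2(\bmu,\bnu)$.
\end{itemize}
Now let $\Xx_1=\Xx_2$ be the unit ball and $c(x,y)=-x\cdot y$. Fix $m\ge1$ and write $\Gamma:=\sup_{\Xx_1}|\nabla^m\phi_1^\bmu-\nabla^m\phi_1^\bnu|/\bW_2(\bmu,\bnu)$.
\begin{itemize}
\item[(ii)] There are $\bmu,\bnu$ with $\Gamma\ge b\,\eps^{-m}e^{\Delta/(2\eps)}$.
\item[(iii)] If $\mu_1$ is uniform, there are $\mu_2,\bnu$ with $\Gamma\ge b\,\eps^{-m-d/2}$.
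\item[(iv)] For every $\mu_1$ and $|x_0|\le\frac12$, there are $\mu_2,\bnu$ with $\Gamma\ge b\,\eps^{1-m}Z_1^{4\eps}(\mu_1,x_0)^{-1/2}$.
\end{itemize}
\end{proposition}

By (iv), a polynomial lower bound on $Z_1^\eps$ is necessary for a polynomial constant. We now turn to costs of quadratic growth, for which we do not track $\eps$.

\begin{theorem}\label{thm:holder}
Assume (A1). Let $p,q\in[2,\infty)$ and $M,\delta>0$. Suppose that, for each $i$ and each $\rho\in\{\mu_i,\nu_i\}$,
\begin{equation}\label{eq:class}
\int|z|^q\d\rho(z)\le M^q\qquad\text{and}\qquad\dep(\rho,\cdot)\ge\delta\ \text{ on }K_i .
\end{equation}
Then, with $\alpha(p,q)$ as in \eqref{eq:alpha} and $C$ depending only on $N,k,A,\eps,p,q,M,\delta$,
\[
\|S(\bmu)-S(\bnu)\|_{k,K}\le C\,\bW_p(\bmu,\bnu)^{\alpha(p,q)}.
\]
\end{theorem}

The depth condition only localizes the estimate. Any compact sets interior to the convex hulls of the supports of the $\mu_i$ satisfy it, for some $\delta$ and all $\bnu$ near $\bmu$.

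\begin{theorem}\label{thm:counter}
Let $N=3$, $\Xx_i=\RR^4$, $\eps=1$ and $c(x)=\frac12\sum_{i<j}|x_i-x_j|^2$. For all $p,q\in[2,\infty)$ there are $M,\delta,C>0$, a ball $K_1=K_2=K_3$, and finitely supported $\bmu^L,\bnu^L$ satisfying \eqref{eq:class}, such that for all large integers $L$,
\[
\|S(\bmu^L)-S(\bnu^L)\|_{0,K}\ge\frac{2^{-L}}{CL^3},\qquad\bW_p(\bmu^L,\bnu^L)\le C\,4^{-L(1/p+1/q)}.
\]
Consequently, Thm.~\ref{thm:holder} fails for every exponent larger than $\frac{pq}{2(p+q)}$.
\end{theorem}

All these examples extend to larger $N$ by adding variables on which the cost does not depend. We make no claim that $\alpha(p,q)$ is optimal for $N=2$.

\section{Proofs}\label{sec:proofs}

We first work with finitely supported marginals, and obtain constants that do not depend on the number of atoms.

\subsection{Linearization along a displacement}\label{sec:lin}

Let $\gamma_i$ be a probability measure on $\Xx_i\times\Xx_i$ with finite support $\Omega_i$, and let $\gamma:=\otimes_i\gamma_i$ on $\Omega:=\prod_i\Omega_i$. For $\omega_i=(x_i,y_i)$ and $t\in[0,1]$, put $V_i:=y_i-x_i$ and $X_i^t:=x_i+tV_i$. Let $\mu_i^t$ be the law of $X_i^t$ and $c_t:=c(X^t)$. Dots denote derivatives in $t$, so that $\dot c=\nabla c(X^t)\cdot V$.

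Let $\mathcal A$ be the space of functions $\oplus f$ on $\Omega$. On $\mathcal A$, the function $u\mapsto\int(u-\eps e^{(u-c_t)/\eps})\d\gamma$ tends to $-\infty$ at infinity and has a negative definite Hessian. It has a unique maximizer $\oplus f^t$, which is $\Cc^{k+1}$ in $t$ by the implicit function theorem. We choose the $f_i^t$ with equal means. Optimality says that
\[
P^t:=Q^t\gamma,\qquad Q^t:=e^{(\oplus f^t-c_t)/\eps},
\]
has marginals $\gamma_i$. For $x\in\Xx_i$, define $\phi_i^t(x)$ by requiring that
\[
Q_x^t:=\exp\Big(\frac1\eps\Big[\phi_i^t(x)+\sum_{j\ne i}f_j^t-c(x,X_{-i}^t)\Big]\Big)
\]
be a probability density with respect to $\gamma_{-i}$. The marginal conditions give $f_i^t=\phi_i^t(X_i^t)$. Hence $\bphi^t$ is the normalized Schr\"odinger potential of $\bmu^t$, and $Q^t(\omega_i,\cdot)=Q^t_z$ for $z=X_i^t(\omega_i)$. The function $\phi_i^t(x)$ is jointly $\Cc^{k+1}$ in $(t,x)$. Taking diagonal plans $\gamma_i$ covers any single finitely supported $\bmu$.

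From now on we usually omit $t$, and we set
\[
h_i:=\dot f_i,\qquad r:=\oplus h-\dot c,\qquad g_x:=\sum_{j\ne i}h_j-\nabla_{-i}c(x,X_{-i})\cdot V_{-i}.
\]
The function $g_x$ does not depend on $\omega_i$.

\begin{lemma}\label{lem:lin}
Assume (A1). The function $\oplus h$ is the orthogonal projection of $\dot c$ onto $\mathcal A$ in $L^2(P)$, and
\begin{equation}\label{eq:E}
\frac{\mathrm d}{\mathrm dt}E(\bmu^t)=\int\dot c\d P,\qquad
\frac{\mathrm d^2}{\mathrm dt^2}E(\bmu^t)=\int\ddot c\d P-\frac1\eps\int r^2\d P.
\end{equation}
For every $\kappa\in\RR$ and $0\le m\le k$, with $C=C(k,A)$,
\begin{equation}\label{eq:leibniz}
|\nabla^m(\dot\phi_i-\kappa)(x)|\le C\int\big(|g_x+\kappa|+|V_{-i}|\big)\max_{0\le l\le m}|\nabla_x^lQ_x|\d\gamma_{-i}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot Q=rQ/\eps$. The marginals of $P$ do not depend on $t$, so $r$ is orthogonal to $\mathcal A$ in $L^2(P)$. This proves the first claim and gives $\int\dot c\,r\d P=-\int r^2\d P$. The derivative of $E(\bmu^t)=\int\oplus f\d\gamma$ is $\int\oplus h\d\gamma=\int\oplus h\d P=\int\dot c\d P$. Differentiating again gives \eqref{eq:E}.

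Differentiating $\int Q_x\d\gamma_{-i}=1$ in $t$ gives $\dot\phi_i(x)-\kappa=-\int(g_x+\kappa)Q_x\d\gamma_{-i}$. Since $|\nabla_x^lg_x|\le A|V_{-i}|$ for $1\le l\le k$, the Leibniz rule yields \eqref{eq:leibniz}.
\end{proof}

\subsection{Harnack inequalities}

We keep the same setting. The next two lemmas use the identity
\begin{equation}\label{eq:tilt}
e^{(\phi_i(x)-\phi_i(z))/\eps}=\int e^{(c(x,X_{-i})-c(z,X_{-i}))/\eps}\,Q_x\d\gamma_{-i}.
\end{equation}

\begin{lemma}\label{lem:lip}
Under (A2), $|\nabla\phi_i|\le A$. Moreover, for $1\le l\le k+1$ and with $C=C(k,A)$,
\[
|\nabla^l\phi_i|\le C\eps^{1-l},\qquad|\nabla_x^lQ_x|\le C\eps^{-l}Q_x,\qquad Q_x\le e^{\sd_i(x,z)/\eps}Q_z .
\]
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:tilt} in $z$ at $z=x$. The right side has value $1$, gradient of norm at most $A/\eps$, and $l$-th derivative of norm at most $C\eps^{-l}$. The chain rule for the logarithm gives the bounds on $\phi_i$. Then $|\nabla_x^l\log Q_x|\le C\eps^{-l}$, which gives the bound on $\nabla_x^lQ_x$. Finally, $\log(Q_x/Q_z)$ has oscillation at most $\sd_i(x,z)/\eps$. Its minimum is nonpositive because $Q_x$ and $Q_z$ are both probability densities.
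\end{proof}

Under (A1) alone, $Q_x$ need not be dominated by a single $Q_z$, but it is dominated by a mixture of them.

\begin{lemma}\label{lem:quad}
Assume (A1), $\eps=1$, and $\int|z|^2\d\mu_j\le M^2$ for all $j$.
\begin{itemize}
\item[(i)] With $C=C(N,A,M)$, we have $\phi_i(x)\le C(1+|x|^2)$ and $\int|\phi_i|\d\mu_i\le C$.
\item[(ii)] Given $\delta>0$, there are $R$ and $C$, depending only on $N,k,A,M,\delta$, with the following properties. The sets $G_j:=\{|X_j|+|f_j|\le R\}\subset\Omega_j$ satisfy $\gamma_j(G_j)\ge\frac12$. If $\dep(\mu_i,x)\ge\delta$ and $\xi:=|\nabla_ic(x,X_{-i})|$, then for $0\le l\le k+1$,
\begin{gather}
|x|+|\nabla^l\phi_i(x)|\le C,\qquad|\nabla_x^lQ_x|\le C(1+\xi)^lQ_x,\label{eq:apriori}\\
e^{\delta\xi/2}\,Q_x\le C\int_{G_i}Q(\omega_i,\cdot)\d\gamma_i(\omega_i).\label{eq:harnack}
\end{gather}
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $|c(x)|\le C(1+|x|^2)$. Using $H\ge0$ and the competitor $\mu$, we get $|E(\bmu)|\le C$. By normalization, $\int\phi_j\d\mu_j=E(\bmu)/N$. Jensen's inequality in \eqref{eq:system} now gives the upper bound on $\phi_i$. Together with the bound on the mean, it gives the $L^1$ bound.

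(ii) If $x\ne0$, the choice $\theta=x/|x|$ gives $\delta\le\int(|z|-|x|)_+\d\mu_i\le M^2/(4|x|)$. Thus $|x|\le C$. For a unit vector $\theta$, let $D_\theta:=\{z:\theta\cdot(z-x)\ge\delta/2\}$. By Cauchy--Schwarz,
\[
\delta\le\delta/2+(M+|x|)\,\mu_i(D_\theta)^{1/2}.
\]
So $\mu_i(D_\theta)\ge2\tau$ for some $\tau=\tau(M,\delta)\in(0,\frac12]$. By (i) and Markov's inequality, we can fix $R$ such that $\gamma_j(G_j)\ge1-\tau$ for all $j$.

Fix $\omega_{-i}$ and choose $\theta$ with $\nabla_ic(x,X_{-i})=-\xi\theta$. The $\omega_i\in G_i$ for which $X_i\in D_\theta$ have total mass at least $\tau$. For these, Taylor's formula gives $c(X)\le c(x,X_{-i})-\delta\xi/2+C$, and $f_i\ge-R$. Therefore
\[
\int_{G_i}Q(\omega_i,\cdot)\d\gamma_i(\omega_i)\ge C^{-1}e^{\delta\xi/2-\phi_i(x)}Q_x .
\]
Since $\phi_i(x)\le C$, this proves \eqref{eq:harnack}. Integrating against $\gamma_{-i}$ gives $\phi_i(x)\ge-C$ and $\int e^{\delta\xi/2}Q_x\d\gamma_{-i}\le C$. The $l$-th derivative of \eqref{eq:tilt} at $z=x$ is thus bounded by $C\int(1+\xi)^lQ_x\d\gamma_{-i}\le C$. The bounds \eqref{eq:apriori} follow by the chain rule, as in Lem.~\ref{lem:lip}.
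\end{proof}

\subsection{Proof of Prop.~\ref{prop:exist}}

Dividing $c$ by $\eps$, we may take $\eps=1$. Let $\bphi^n$ be the normalized potentials of $\bmu^n$, and let $a_i^n:=e^{\phi_i^n}\mu_i^n$. By Lem.~\ref{lem:quad}(i), along a subsequence $a_i^n$ converges vaguely to a measure $a_i=e^{\phi_i}\mu_i$ with $\phi_i\le C(1+|x|^2)$. The optimal plans $\pi^n=e^{-c}\otimes_ia_i^n$ are tight, so their vague limit $\pi=e^{\oplus\phi-c}\mu$ belongs to $\Pi(\bmu)$. The positive parts of the $\phi_i$ are integrable, and
\[
0\le H(\pi|\mu)=\sum_i\int\phi_i\d\mu_i-\int c\d\pi .
\]
Hence $\phi_i\in L^1(\mu_i)$. The marginal conditions give \eqref{eq:system} almost everywhere, and we use \eqref{eq:system} to redefine $\phi_i$ everywhere. This proves existence.

For large $n$, the functions $\phi_i^n$ are uniformly bounded in $\Cc^{k+1}$ on each compact subset of $O_i$. Under (A1) this is \eqref{eq:apriori}. Under (A2) it follows from Lem.~\ref{lem:lip} and the $L^1$ bound in Lem.~\ref{lem:quad}(i). For $x\in O_i$ and large $n$, we also have
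\[
e^{-c(x,\cdot)}a_{-i}^n\le C_x\,\pi_{-i}^n,
\]
where $\pi^n_{-i}$ is the marginal of $\pi^n$ on $\Xx_{-i}$. This follows from \eqref{eq:harnack}, or under (A2) by integrating $e^{-\sd_i(x,z)}Q_x\le Q_z$ against $\mu_i^n(\mathrm dz)$. The measures on the left are therefore tight, and their masses $e^{-\phi_i^n(x)}$ converge to $e^{-\phi_i(x)}$.

By Arzel\`a--Ascoli, $\phi_i^n\to\phi_i$ locally in $\Cc^k$ on $O_i$. Under (A2) the potentials are $A$-Lipschitz, so $\int\phi_i^n\d\mu_i^n\to\int\phi_i\d\mu_i$ as well. Since $S(\bmu)$ is unique, the conclusions hold along the whole sequence.\qed

\subsection{Proof of Thm.~\ref{thm:main} and Cor.~\ref{cor:compact}}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
By Prop.~\ref{prop:exist} and the weak continuity of $Z_i^\eps(\cdot,x)$, we may assume that the marginals are finitely supported. Let $\gamma_i$ be a $W_2$-optimal plan from $\mu_i$ to $\nu_i$. Write $W:=\bW_2(\bmu,\bnu)$ and $Z_t:=Z_i^\eps(\mu_i^t,x)$. Since $P$ has marginals $\gamma_i$, Lem.~\ref{lem:lin} gives
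\begin{equation}\label{eq:contraction}
\|V\|_{L^2(P)}=W,\qquad\|{\oplus h}\|_{L^2(P)}\le\|\dot c\|_{L^2(P)}\le AW.
\end{equation}

Fix $\omega_i$ and take $\kappa=h_i(\omega_i)$ in \eqref{eq:leibniz}. Then $|g_x+\kappa|\le|{\oplus h}|+A|V|$ on $\{\omega_i\}\times\Omega_{-i}$. Since $m\ge1$, Lem.~\ref{lem:lip} and Jensen's inequality give
\[
|\nabla^m\dot\phi_i(x)|^2\le C\eps^{-2m}\int\big(|{\oplus h}|^2+|V|^2\big)(\omega_i,\cdot)\,Q_x\d\gamma_{-i}.
\]
Multiply by $e^{-\sd_i(x,X_i)/\eps}$, use $e^{-\sd_i(x,X_i)/\eps}Q_x\le Q(\omega_i,\cdot)$, and integrate against $\gamma_i$. By \eqref{eq:contraction},
\begin{equation}\label{eq:infinitesimal}
Z_t\,|\nabla^m\dot\phi_i(x)|^2\le C\eps^{-2m}W^2.
\end{equation}

The function $z\mapsto e^{-\sd_i(x,z)/(2\eps)}$ is $(A/\eps)$-Lipschitz. The triangle inequality in $L^2(\gamma_i)$ therefore gives $|\sqrt{Z_t}-\sqrt{Z_0}|\le AW/\eps$. If $2AW\le\eps\sqrt{Z_0}$, then $Z_t\ge Z_0/4$ on $[0,1]$, and we conclude from \eqref{eq:infinitesimal} by integrating in $t$. Otherwise, Lem.~\ref{lem:lip} gives directly
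\[
|\nabla^m\phi_i^\bmu(x)-\nabla^m\phi_i^\bnu(x)|\le2C\eps^{1-m}\le4AC\eps^{-m}W/\sqrt{Z_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:compact}]
We have $Z_i^\eps(\mu_i,x)\ge e^{-\Delta/\eps}$ and $Z_i^\eps(\mu_i,x)\ge e^{-2A}\mu_i(B(x,\eps))$. This gives the bounds on the derivatives of $u_i:=\phi_i^\bmu-\phi_i^\bnu$, and hence on the oscillation of $u_i$.

Choose representatives such that the means $\int u_i\d\mu_i$ are equal. Their sum is
\[
E(\bmu)-E(\bnu)+\sum_i\int\phi_i^\bnu\d(\nu_i-\mu_i).
\]
By \eqref{eq:E}, \eqref{eq:contraction} and approximation, $E$ is $A$-Lipschitz for $\bW_2$. Each $\phi_i^\bnu$ is also $A$-Lipschitz. The means are thus bounded by $C\bW_2(\bmu,\bnu)$, which controls the term of order zero.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:sharp}}

If $\mu_1=\delta_z$, we can take $\phi_2=c(z,\cdot)$ and $\phi_1(x)=-\eps\log\int e^{(c(z,\cdot)-c(x,\cdot))/\eps}\d\mu_2$.

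\emph{(i)} Let $x,z,y,y'$ attain $\Delta$ and let $\beta:=e^{-\Delta/\eps}$. Take $\bmu=(\delta_z,\delta_{y'})$ and $\bnu=(\delta_z,(1-\beta)\delta_{y'}+\beta\delta_y)$. Then $\bW_2(\bmu,\bnu)=\sqrt\beta\,|y-y'|$. The function $\phi_1^\bmu-\phi_1^\bnu$ vanishes at $z$ and equals $\eps\log(2-\beta)$ at $x$.

\emph{(ii)} Here $\sd_1(x,z)=2|x-z|$ and $\Delta=4$. Fix a unit vector $\theta$ and let $\beta/(1-\beta)=e^{-4/\eps}$. Take $\bmu=(\delta_{-\theta},(1-\beta)\delta_{-\theta}+\beta\delta_\theta)$, and obtain $\bnu$ by moving the atom $\theta$ to $(1-\eps)\theta$. Then $\bW_2(\bmu,\bnu)\le\eps e^{-2/\eps}$, and for $u\in[-1,0]$,
\[
\eps^{-1}(\phi_1^\bnu-\phi_1^\bmu)\big((1+\eps u)\theta\big)=\log(1+e^{2u})-\log(1+e^{(2-\eps)u-2}).
\]
As $\eps\to0$, the right side converges smoothly to a function that is analytic, bounded and nonconstant on $\RR$. Its $m$-th derivative cannot vanish identically on $[-1,0]$. The numerator of $\Gamma$ is therefore at least $b\eps^{1-m}$.

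For the last two claims, let $\sigma$ be the uniform probability on the unit sphere and $F(u):=\int e^{u\cdot y}\d\sigma(y)$. Then $F(u)>F(0)=1$ for $u\ne0$, and $F(u)\ge e^{|u|/2}/C$. For a probability measure $\rho$ and $a\ge0$, consider the plan
\[
\pi_{\rho,a}(\mathrm dz,\mathrm dy):=\rho(\mathrm dz)\,\frac{e^{(z-x_0)\cdot y/\eps}\,(a\delta_0+\sigma)(\mathrm dy)}{a+F((z-x_0)/\eps)}.
\]
By its product form, the first potential of its marginals is $-\eps\log(a+F((\cdot-x_0)/\eps))$, up to a constant. For $a<1$, the function $\Psi_a:=\log\frac{1+F}{a+F}$ is analytic, bounded and nonconstant. By continuity in $a$, for each $a_0<1$,
\begin{equation}\label{eq:Psi}
\inf_{0\le a\le a_0}\ \sup_{|u|\le1}|\nabla^m\Psi_a(u)|>0.
\end{equation}

\emph{(iii)} Take $x_0=0$. Obtain $\nu_1$ from $\mu_1$ by moving the mass of $B(0,\eps)$ to the origin, so that $W_2(\mu_1,\nu_1)\le\eps^{1+d/2}$. For radial $\rho$, the second marginal of $\pi_{\rho,a}$ is $\beta\delta_0+(1-\beta)\sigma$, with
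\[
\beta=\beta(\rho,a):=\int\frac{a}{a+F(z/\eps)}\d\rho(z).
\]
By scaling, $\beta(\nu_1,1)-\beta(\mu_1,1)=b_0\eps^d$ with $b_0>0$. Moreover $\beta(\nu_1,0)=0$ and
\[
0<\partial_a\beta(\nu_1,a)\le\int F(z/\eps)^{-1}\d\nu_1(z)\le C\eps^d.
\]
Hence $\beta(\nu_1,a)=\beta(\mu_1,1)$ for some $a\in(0,1-b_0/C]$. The plans $\pi_{\mu_1,1}$ and $\pi_{\nu_1,a}$ then have the same second marginal $\mu_2=\nu_2$. Their first potentials differ by $\eps\Psi_a(\cdot/\eps)$ plus a constant, and \eqref{eq:Psi} concludes.

\emph{(iv)} Let $\bmu$ and $\bnu$ be the marginals of $\pi_{\mu_1,0}$ and $\pi_{\mu_1,1}$. Then $\nu_2$ is obtained from $\mu_2$ by moving to the origin a mass
\[
\int\big(1+F((z-x_0)/\eps)\big)^{-1}\d\mu_1(z)\le CZ_1^{4\eps}(\mu_1,x_0).
\]
This bounds $\bW_2(\bmu,\bnu)^2$, and we apply \eqref{eq:Psi} with $a=0$.\qed

\subsection{Proof of Thm.~\ref{thm:holder}}

We may take $\eps=1$ and $\delta\le1$. Write $\alpha:=\alpha(p,q)$, and suppose that $W:=\bW_p(\bmu,\bnu)$ is finite. Let $\gamma_i$ be $W_p$-optimal plans.

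Approximate each $\gamma_i$ by the empirical measures of an i.i.d.\ sample. Almost surely, their marginals converge in $W_2$, and their $q$-th moments and $p$-th transport costs converge. Eventually \eqref{eq:class} holds for these marginals with $2M$ and $\delta/2$. By Prop.~\ref{prop:exist}, it therefore suffices to treat finitely supported measures.

If $W\ge\delta/2$, the claim follows from \eqref{eq:apriori}. Assume $W<\delta/2$. Then $\dep(\mu_i^t,\cdot)\ge\delta/2$ on $K_i$, and the second moments of $\mu_i^t$ are at most $M^2$. So Lem.~\ref{lem:quad} applies at all times, with $\delta/2$ in place of $\delta$.

\emph{Step 1.} We show that at each time
\begin{equation}\label{eq:step1}
\|\dot\bphi\|_{k,K}\le C\Lambda,\qquad\Lambda:=\int(|r|+|V|)\d P.
\end{equation}
On $G:=\prod_jG_j$ we have $Q\ge1/C$ and $|\dot c|\le C|V|$. Thus $\int_G|{\oplus h}|\d\gamma\le C\Lambda$.

Let $\bar\gamma=\otimes_j\bar\gamma_j$ be $\gamma$ conditioned on $G$. Choose $\kappa_j$ of sum zero such that all the functions $\tilde h_j:=h_j-\kappa_j$ have the same $\bar\gamma_j$-mean. Then
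\[
\tilde h_i=\int\oplus h\d\bar\gamma_{-i}-\frac{N-1}N\int\oplus h\d\bar\gamma .
\]
Since $\gamma(G)\ge2^{-N}$, it follows that $\int_{G_i}|\tilde h_i|\d\gamma_i\le C\Lambda$.

Let $x\in K_i$. For every $\omega_i$,
\[
g_x+\kappa_i=r-\tilde h_i+\big(\nabla c(X)-\nabla c(x,X_{-i})\big)\cdot V+\nabla_ic(x,X_{-i})\cdot V_i .
\]
When $\omega_i\in G_i$, we have $|X_i-x|\le C$, and so
\[
|g_x+\kappa_i|+|V_{-i}|\le C(1+\xi)\big(|r|+|\tilde h_i|+|V|\big).
\]
The left side does not depend on $\omega_i$. By \eqref{eq:apriori} and \eqref{eq:harnack},
\[
\max_{l\le k}|\nabla_x^lQ_x|\le\frac{C}{1+\xi}\int_{G_i}Q(\omega_i,\cdot)\d\gamma_i(\omega_i).
\]
Insert this in \eqref{eq:leibniz}, and apply the preceding inequality under the integral over $G_i$. For $0\le m\le k$ we get
\[
|\nabla^m(\dot\phi_i-\kappa_i)(x)|\le C\int_{G_i\times\Omega_{-i}}\big(|r|+|\tilde h_i|+|V|\big)\d P\le C\Lambda .
\]
This is \eqref{eq:step1}.

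\emph{Step 2.} We bound $r$ on average in time. Let $Y:=A(1+|X^0|+|X^1|)|V|$. This function does not depend on $t$. It dominates $|\dot c|$, and also $|\ddot c|\le A|V|^2$. Since $2\alpha\le pq/(p+q)$ and $P^t$ has marginals $\gamma_i$, H\"older's inequality gives
\[
\Theta:=\sup_t\int Y^{2\alpha}\d P^t\le CW^{2\alpha}.
\]
Using $\int r^2\d P=-\int\dot c\,r\d P$ and $\dot Q=rQ$, we have
\[
\int r^2\d P=-\int_{\{Y\le1\}}\dot c\,r\d P-\frac{\mathrm d}{\mathrm dt}\int_{\{Y>1\}}\dot c\d P+\int_{\{Y>1\}}\ddot c\d P .
\]
Recall that $1\le2\alpha\le2$. On $\{Y\le1\}$ we have $\dot c^2\le Y^{2\alpha}$, so the first term is at most $\frac12\Theta+\frac12\int r^2\d P$. On $\{Y>1\}$ we have $Y\le Y^{2\alpha}$, so the time integral of the other two terms is at most $3\Theta$. Hence
\[
\int_0^1\!\!\int r^2\d P^t\d t\le7\Theta .
\]
Integrating \eqref{eq:step1} in time gives $\|S(\bmu)-S(\bnu)\|_{k,K}\le C(\sqrt\Theta+W)\le CW^\alpha$, because $W\le1$.\qed

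\subsection{Proof of Thm.~\ref{thm:counter}}

We use the equivalent cost $c(x)=-\sum_{i<j}x_i\cdot x_j$. The atoms will have levels $0,\dots,L$, and at high levels the plan will concentrate on triples with levels $(n,n,n+1)$. The marginal constraints then force a change of mass at level $n$ to be balanced by a change twice as large at level $n-1$. Below, the constants $C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $L$ or $n$, and $L\ge3$.

\emph{Step 1: the marginals.} Set
\[
\lambda:=4^{1/q}\in(1,2],\qquad T:=4(1-\lambda^{-1})^{-2}\ge16,\qquad w_n:=4^{-n}(n+1)^{-2}.
\]
Define $a,b>1$ by $a-b=2T-2\lambda$ and $a+b=T(\lambda+\lambda^{-1})+1$. Define $\zeta>0$ by $\zeta^2=2\lambda^{2L+1}-2\lambda^{2L-1}$. Let $\theta_1,\theta_2,\theta_3$ be unit vectors in $\RR^2$ with $\theta_i\cdot\theta_j=-\frac12$ for $i\ne j$. The \emph{chain atoms} are
\[
x_i^n:=\big(\sqrt a\,\lambda^n,\ \sqrt{2b}\,(-\lambda)^n\theta_i,\ \zeta\mathbf 1_{n=L}\big)\in\RR\times\RR^2\times\RR,\qquad0\le n\le L.
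\]
They satisfy $1<|x_i^n|\lesssim\lambda^n$.

Six isometries of the middle factor permute the $\theta_i$. Fix a finite subset $\Bb$ of the unit ball that is invariant under them and has $0$ in the interior of its convex hull. Let $\Sigma_i:=\Bb\cup\{x_i^0,\dots,x_i^L\}$. The \emph{level} $\ell$ is $0$ on $\Bb$ and $n$ at $x_i^n$. The level of a tuple is the largest level of its entries. Set $\psi:=0$ on $\Bb$ and $\psi(x_i^n):=-2T\lambda^{2n}+\frac13\log w_n$, and define
\[
\pi(x):=e^{\psi(x_1)+\psi(x_2)+\psi(x_3)-c(x)},\qquad x\in\Sigma_1\times\Sigma_2\times\Sigma_3 .
\]
Let $\|\pi\|$ be the total mass of $\pi$, and let $\bmu^L$ be the marginals of $\pi/\|\pi\|$. By its product form, $\pi/\|\pi\|$ is their optimal plan.

For chain atoms of levels $n_1,n_2,n_3$,
\[
\pi=(w_{n_1}w_{n_2}w_{n_3})^{1/3}e^{-\sum_{i<j}I(n_i,n_j)},\qquad I(n,n'):=T(\lambda^{2n}+\lambda^{2n'})-x_1^n\cdot x_2^{n'}.
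\]
For $i\ne j$ we have $x_i^n\cdot x_j^{n'}=\lambda^{n+n'}(a-(-1)^{n+n'}b)+\zeta^2\mathbf 1_{n=n'=L}$. Hence
\[
I(n,n)=2\lambda^{2n+1}\ \ (n<L),\qquad I(L,L)=2\lambda^{2L-1},\qquad I(n,n+1)=-\lambda^{2n+1}.
\]
For $j:=n'-n\ge2$,
\[
I(n,n')\ge\lambda^{2n'}\big[T(1-\lambda^{1-j})(1-\lambda^{-1-j})-1\big]\ge3\lambda^{2n'}.
\]
Thus $\sum_{i<j}I(n_i,n_j)$ vanishes on the permutations of
\[
e_n:=(n,n,n+1)\quad(0\le n<L),\qquad e_L:=(L-1,L,L).
\]
We call these the \emph{main triples}. On any other chain triple of level $n$, the sum is at least $\min\{1,2(\lambda-\lambda^{-1})\}\lambda^{2n}$. To see this, consider separately $(n,n,n)$, $(n-1,n,n)$ with $n<L$, and triples whose extreme levels differ by at least $2$.

For a pair $(y,z)\in\Sigma_i\times\Sigma_j$ of level $n$, with $i\ne j$, the same formulas give
\begin{equation}\label{eq:pair}
\psi(y)+\psi(z)+y\cdot z\le C-\lambda^{2n}.
\end{equation}
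A triple of level $n$ with an entry in $\Bb$ therefore has mass at most $\exp(C-\lambda^{2n}+C\lambda^n)$. Put $\eta_n:=\exp(-\beta\lambda^{2n})$ with $\beta:=\min\{\frac14,\lambda-\lambda^{-1}\}$. We have shown that
\begin{equation}\label{eq:masses}
\pi(e_n)\asymp w_n,\qquad\pi(x)\lesssim\eta_{\ell(x)}^2\quad\text{for every non-main triple }x.
\end{equation}
There are $O((n+1)^2)$ triples of level $n$. It follows that $\|\pi\|\asymp1$, that $\mu_i^L(\{x_i^n\})\asymp w_n$, and that each point of $\Bb$ has $\mu_i^L$-mass $\asymp1$.

\emph{Step 2: the perturbation.} For $v\in[0,1]$, replace the last coordinate $\zeta$ of the three atoms $x_i^L$ by $\sqrt{\zeta^2+v}$, keeping all masses. These atoms move by $O(\lambda^{-L})$, so the new marginals are at $\bW_p$-distance
\[
O(w_L^{1/p}\lambda^{-L})=O(4^{-L(1/p+1/q)})
\]
from $\bmu^L$. The $q$-th moments are uniformly bounded because $\sum_nw_n\lambda^{nq}=\sum_n(n+1)^{-2}$. The atoms in $\Bb$ give a uniform lower bound on the depth on a small closed ball $K_1$ centered at $0$. So \eqref{eq:class} holds for all $L$ and $v$.

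Let $\bphi^v$ be the normalized potential of the new marginals, and let $y^v$ be the new position of $y\in\Sigma_i$. Set $u_i(y):=\phi_i^v(y^v)-\phi_i^0(y)$. The problem is unchanged if we permute the marginals and apply the matching isometry. By uniqueness, the three functions $\phi_i^v$ agree up to these isometries. In particular $u^n:=u_i(x_i^n)$ does not depend on $i$.

By Section~\ref{sec:lin}, the $u_i(y)$ are continuous in $v$, and they vanish at $v=0$. Let $v$ be the first value at which $\max_{i,y}|u_i(y)|=1$, or $v=1$ if there is none. Let $\bnu^L$ be the corresponding marginals. Then
\begin{equation}\label{eq:stop}
\max\big\{v,\ \max_{i,y}|u_i(y)|\big\}=1.
\end{equation}

\emph{Step 3: amplification.} Define
\[
U:=\eta_L+\sum_i\sum_{y\in\Sigma_i}\eta_{\ell(y)}|u_i(y)|.
\]
Label the atoms of $\bnu^L$ by their original positions, and write its optimal plan as $e^{\chi}\pi/\|\pi\|$. Here $\chi$ is $\oplus u$ minus the change of the cost. That change is $O(1)$, and it vanishes on triples of level below $L$. So $|\chi|\lesssim1$ by \eqref{eq:stop}, and $|\chi(x)|\lesssim U/\eta_{\ell(x)}$ for every triple. On the main triples,
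\begin{equation}\label{eq:chi}
\chi(e_n)=2u^n+u^{n+1}\quad(n<L),\qquad\chi(e_L)=u^{L-1}+2u^L+v.
\end{equation}

The signed measure $J:=(e^\chi-1)\pi$ has zero marginals, and $|J|\asymp|\chi|\pi$. By \eqref{eq:masses}, the non-main triples containing $x_1^n$ have total $|J|$-mass
\[
\lesssim\sum_{j\ge n}(j+1)^2\eta_jU\lesssim4^{-n}U.
\]
Let $J_n$ be the common value of $J$ on the permutations of $e_n$, and $J_{-1}:=0$. The marginal condition at $x_1^n$ reads
\[
J_{n-1}+2J_n+\mathbf 1_{n=L-1}J_L=O(4^{-n}U),\qquad0\le n\le L.
\]
For $n\le L-2$ this gives $2^n|J_n|\le2^{n-1}|J_{n-1}|+O(2^{-n}U)$, and hence $|J_n|\lesssim2^{-n}U$. The last two equations determine $(J_{L-1},J_L)$ through the invertible matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so this bound holds for all $n\le L$.

Dividing by $\pi(e_n)\asymp w_n$, we obtain $|\chi(e_n)|\lesssim2^n(n+1)^2U$. At level $0$ we have $|u_i|\lesssim U$. Induction in \eqref{eq:chi} then yields
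\begin{equation}\label{eq:growth}
|u^n|\lesssim2^n(n+1)^3U\quad(0\le n\le L),\qquad v\lesssim2^LL^3U.
\end{equation}
Comparison with \eqref{eq:stop} shows that $U\gtrsim2^{-L}L^{-3}$.

\emph{Step 4: localization on $K_1$.} Let $F_L:=(e^{-\phi_1^v}-e^{-\phi_1^0})/U$. By \eqref{eq:system},
\[
e^{-\phi_1^v(x)}=\|\pi\|^{-2/3}\sum_{(y,z)\in\Sigma_2\times\Sigma_3}e^{\psi(y)+\psi(z)+u_2(y)+u_3(z)+y^v\cdot z^v+x\cdot(y^v+z^v)},
\]
and the same formula holds for $\phi_1^0$ with $v=0$ and $u=0$. By \eqref{eq:pair} and the terms in $\Bb\times\Bb$, both potentials are bounded on compact sets, uniformly in $L$.

The formula also extends $F_L$ to an entire function on $\mathbb C^4$. By \eqref{eq:pair} and the definition of $U$, a pair of level $n\le L$ contributes at most $C\eta_n^{-1}\exp(-\lambda^{2n}+C|x|\lambda^n)$ to $|F_L(x)|$. Since $\beta\le\frac14$, the family $(F_L)$ is locally bounded on $\mathbb C^4$.

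Suppose that $\sup_{K_1}|F_L|\to0$ along a subsequence. An entire function vanishing on a real ball is zero, so Montel's theorem gives $F_L\to0$ everywhere along this subsequence. At any fixed atom $y$ of level below $L$,
\[
F_L(y)=e^{-\phi_1^0(y)}\big(e^{-u_1(y)}-1\big)/U.
\]
Hence $u_1(y)/U\to0$, and by symmetry the same holds for $u_2$ and $u_3$. Step~3 gives $\eta_L/U\to0$. By \eqref{eq:growth} and dominated convergence,
\[
1=\frac{\eta_L}U+\sum_i\sum_{y\in\Sigma_i}\eta_{\ell(y)}\frac{|u_i(y)|}U\longrightarrow0,
\]
a contradiction.

For large $L$ we therefore have $\sup_{K_1}|\phi_1^v-\phi_1^0|\gtrsim U$. The three functions $\phi_i^v-\phi_i^0$ have the same range on $K_1$, so
\[
\|S(\bmu^L)-S(\bnu^L)\|_{0,K}\ge\sup_K|{\oplus}(\phi^v-\phi^0)|=3\sup_{K_1}|\phi_1^v-\phi_1^0|\gtrsim2^{-L}L^{-3}.
\]
This completes the proof.\qed

\section{Displacement smoothness and gradient flows on unbounded domains}\label{sec:appli}

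The formula \eqref{eq:E} also removes compactness and the exponential constant from the semiconvexity statement in \cite[Thm.~4.1]{CCL}. A constant of the same form appears in \cite{SBRL} for uniformly bounded perturbations of the cost.

\begin{theorem}\label{thm:smooth}
Assume (A2) with $k=1$. Let $\gamma_i$ be any plans with finite second moments, let $\bmu^t$ be the associated displacement, and set $\cost(\gamma):=\sum_i\int|y_i-x_i|^2\d\gamma_i$. Then $t\mapsto E(\bmu^t)$ has a Lipschitz derivative and, for almost every $t$,
\[
-\Big(A+\frac{A^2}\eps\Big)\cost(\gamma)\le\frac{\mathrm d^2}{\mathrm dt^2}E(\bmu^t)\le A\cost(\gamma).
\]
\end{theorem}

\begin{proof}
For finitely supported plans, use \eqref{eq:E} together with $|\ddot c|\le A|V|^2$ and $\int r^2\d P\le\int\dot c^2\d P\le A^2\cost(\gamma)$. In general, approximate the $\gamma_i$ in $W_2$ by finitely supported plans. The values of $E$ converge for every $t$ by Prop.~\ref{prop:exist}, and bounds of semiconvexity and semiconcavity pass to pointwise limits.
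\end{proof}

\begin{corollary}
Let $N=2$ and $\Xx_1=\Xx_2=\RR^d$. Assume (A2) with $k=1$, and fix $\nu\in\Pp_2(\RR^d)$. The Sinkhorn divergence
\[
\rho\mapsto E(\rho,\nu)-\tfrac12E(\rho,\rho)-\tfrac12E(\nu,\nu)
\]
has a unique Wasserstein gradient flow from each initial measure in $\Pp_2(\RR^d)$. Any two such flows satisfy
\[
W_2(\rho^t,\tilde\rho^t)\le e^{(2A+A^2/\eps)t}\,W_2(\rho^0,\tilde\rho^0).
\]
\end{corollary}

\begin{proof}
By \cite[Thm.~11.2.1]{AGS}, a finite, lower semicontinuous, coercive functional on $\Pp_2(\RR^d)$ that is $\lambda$-convex along generalized geodesics generates a unique gradient flow, which is $e^{-\lambda t}$-Lipschitz in the initial measure. Our functional is $W_2$-Lipschitz, hence continuous and coercive in the sense of \cite{AGS}. Thm.~\ref{thm:smooth} applies to arbitrary plans, so it gives the required convexity with $\lambda=-(2A+A^2/\eps)$.
\end{proof}

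\end{document}
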